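# A superpolynomial lower bound for exact decomposition methods with prefixed working sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study decomposition methods for minimizing a smooth convex function of $n$ variables under one linear equality constraint and box constraints. The working sets are fixed in advance, and the subproblems are solved exactly, without a proximal term. Suppose that each subproblem leaves at least $s\ge(41\ln n)^2$ variables fixed. We prove that every such method needs, in the worst case, $2^{\Omega(\sqrt s/\ln n)}$ iterations to reach a fixed accuracy on normalized problems. The sequence of working sets is otherwise arbitrary, and the bound is superpolynomial even if each subproblem contains 99% of the variables. Greedy or random selection of pairs needs only polynomially many iterations. We also give a combinatorial condition that is necessary and sufficient for a periodic sequence to have a uniform rate of convergence. Finally, a fixed proximal term restores a polynomial bound for every sequence of polynomial period that covers all pairs. The hard instances have the feasible set of a support vector machine problem, but their objective functions are not quadratic in general.

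**Keywords** Decomposition methods · Working set selection · Iteration complexity · Proximal point modification

## 1 Introduction

We are concerned with the problem

$$\min\ f(x)\quad\text{s.t.}\quad a'x=b,\quad l\le x\le u, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex with Lipschitz continuous gradient, $n\ge3$, all $a_i$ are nonzero, and the bounds $l<u$ are finite. Its best known instance is the training of a Support Vector Machine (SVM).

At iteration $k$, a decomposition method chooses a *working set* $W=W^k\subseteq\{1,\dots,n\}$. It keeps the variables in the complement $\overline W$ fixed and obtains $x^k_W$ by solving

$$\begin{aligned}\min_{x_W}\ &f(x_W,x^{k-1}_{\overline W})+\tau\|x_W-x_W^{k-1}\|^2\\ &a_W'x_W=a_W'x_W^{k-1},\quad l_W\le x_W\le u_W .\end{aligned}\tag{2}$$

We call the method *exact* when $\tau=0$.

Standard codes, such as SVM$^{\rm light}$ [7], inspect the whole gradient in order to choose $W^k$. To avoid this work, Lucidi, Palagi, Risi and Sciandrone [11] proposed *prefixed* working sets, which do not depend on the problem data. They proved that, for $\tau>0$, limit points are stationary whenever each pair of indices is selected at bounded intervals. They introduced the proximal term to handle nonconvexity, observed that it can be dropped under suitable convexity assumptions, and used $\tau=0$ in their experiments. Their analysis is asymptotic. It leaves open whether some prefixed sequence can compete with selection based on the gradient.

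Polynomial iteration bounds are known for gradient-based rules, both for quadratic objectives [6, 10] and more generally [1, 14], and for random pairs [12]. Rates are also known for the almost cyclic method [2, 3, 9]. That method chooses a reference index from the current point, and it requires a variable strictly between its bounds throughout the level set.

When the feasible set is a Cartesian product, exact minimization in any essentially cyclic order has an $O(1/k)$ rate, even without strong convexity of the subproblems [5]. The gap between cyclic and random order exhibited in [15] is a factor of order $n^2$. The recent analysis [4] of cyclic SVM training also concerns a Cartesian product, and names the coupling constraint as a further question. These results suggest that a well designed prefixed sequence should lose at most a polynomial factor on (1).

We show that this is false. Our results concern problems whose bounds, gradient and Lipschitz constant are normalized as in Sect. 2.

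- Let $|W^k|\le n-s$ for all $k$, with $s\ge(41\ln n)^2$. For **every** prefixed sequence, periodic or not, the exact method needs $2^{\Omega(\sqrt s/\ln n)}$ iterations in the worst case to reach a fixed accuracy (Theorem 1). This is superpolynomial as soon as $s/\ln^4 n\to\infty$.
- With a periodic sequence, the exact method has a uniform rate if and only if a combinatorial *interception condition* holds (Theorem 2). The condition can be met with period $2^{O(s)}$. With polynomial period and $s/\ln^4n\to\infty$, it fails for all large $n$, and then no finite iteration bound exists.
- With a fixed $\tau>0$, every sequence of polynomial period that covers all pairs has a polynomial bound (Proposition 6).

Thus the proximal term of [11] matters for convex problems too. It gives a guarantee that the exact method cannot obtain by reordering or repeating prefixed working sets, or by enlarging them to any fixed proper fraction of the variables. To our knowledge, no superpolynomial lower bound valid for all prefixed sequences was known. The bound is for the smooth convex class, and we do not prove it for quadratic objectives.

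The reason for the slow convergence is as follows. Progress requires that a variable that should increase, and has room to do so, share a working set with one that should decrease, and has room to do so. Exact minimization can pass this room, at almost no change in $f$, between variables with nearly equal partial derivatives. The two kinds of room may therefore keep moving and fail to meet. Most of our work consists in proving that no short sequence can force a meeting.

Section 2 collects notation and preliminary results. Section 3 introduces the interception condition and relates it to the progress of the method. Section 4 bounds the length of intercepting sequences, and Sect. 5 derives the complexity results.

## 2 Notation and preliminary results

We write $\mathcal F$ for the feasible set of (1), assumed nonempty, $f^*$ for the optimal value, and $\delta(x)=f(x)-f^*$. The vector of all ones is $e$, and the unit vectors are $e_i$.

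Problem (1) is called *normalized* if

- $a_i\in\{-1,1\}$ and $u_i-l_i\le1$ for all $i$;
- $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $1$ in the Euclidean norm;
- $\|\nabla f(x)\|_\infty\le2$ for all $x\in\mathcal F$.

Any problem (1) can be normalized by scaling the variables and the objective. In proving upper bounds we assume $a=e$, which amounts to changing the signs of some variables. We then put

$$R(x)=\{i:\ x_i<u_i\},\qquad S(x)=\{j:\ x_j>l_j\},$$

so that $e_i-e_j$ is a feasible direction at $x$ whenever $i\in R(x)$ and $j\in S(x)$.

The next two results are standard, and short proofs are given in the Appendix. The second is a form of the rate certifying pair argument of [6, 10]; see also [12].

**Lemma 1** *If nonnegative numbers $\delta_0,\delta_1,\dots$ satisfy $\delta_j-\delta_{j+1}\ge\delta_j^2/B$, with $B>0$, then $\delta_j\le B/j$ for $j\ge1$.*

**Proposition 1** *Consider a normalized problem with $a=e$.*

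(i) *Let $x\in\mathcal F$ and $g=\nabla f(x)$. Then $\delta(x)\le2n$. If $\delta(x)>0$, there are indices $i\ne j$ and $\phi\in(0,1]$ such that*
$$x_i+\phi\le u_i,\qquad x_j-\phi\ge l_j,\qquad \phi\,(g_j-g_i)\ge\delta(x)/n .$$

(ii) *If the exact method always selects a pair giving the largest decrease, then $\delta(x^k)\le4n^2/k$. If it selects pairs independently and uniformly at random, then $\mathbb E\,\delta(x^k)\le2n^4/k$.*

## 3 The interception condition

We analyse the following scheme, which is the model of [11] with prefixed working sets.

> **Prefixed Decomposition Algorithm (PDA)**
>
> **Data.** Sets $W^1,W^2,\ldots$, a point $x^0\in\mathcal F$, and $\tau\ge0$.
>
> **For** $k=1,2,\ldots$
> 1. Put $W=W^k$ and let $x^k_W$ be a solution of (2).
> 2. Put $x^k_{\overline W}=x^{k-1}_{\overline W}$.
>
> **end for**

Consider a finite sequence $W^1,\dots,W^T$. A *walk* of length $k\le T$ is a sequence of indices $h_0,\dots,h_k$ such that, for each $t\ge1$, either $h_t=h_{t-1}$ or $\{h_{t-1},h_t\}\subseteq W^t$. Every walk satisfies

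$$h_t\in W^t\iff h_{t-1}\in W^t. \tag{3}$$

An *evasion* consists of a coloring $y\in\{-1,1\}^n$ and two walks $p_0,\dots,p_T$ and $m_0,\dots,m_T$ such that

$$y_{p_t}=1,\quad y_{m_t}=-1\quad(0\le t\le T),\qquad \{p_t,m_t\}\not\subseteq W^t\quad(1\le t\le T).$$

This is related to the notion of temporally disjoint walks [8]. Here the two walks must also stay in different color classes.

**Interception condition** The sequence $W^1,\dots,W^T$ is *intercepting* if it admits no evasion.

We first show that an intercepting sequence guarantees progress. As in [5], we measure the steps by the change in the gradient.

**Proposition 2** *Let $W^1,\dots,W^T$ be intercepting. On every normalized problem, PDA with $\tau=0$ satisfies*
$$f(x^0)-f(x^T)\ge\frac{\delta(x^0)^2}{8n^4T}.$$

*Proof* Put $g^t=\nabla f(x^t)$ and $\Delta=f(x^0)-f(x^T)$. By [13, Theorem 2.1.5],
$$f(x^{t-1})\ge f(x^t)+(g^t)'(x^{t-1}-x^t)+\tfrac12\|g^t-g^{t-1}\|^2 .$$
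The linear term is nonnegative because $x^t$ solves the subproblem. Hence $\|g^t-g^T\|\le\rho:=\sqrt{2T\Delta}$ for $0\le t\le T$. We claim that

$$g^T_j-g^T_i\le2(n-1)\rho\quad\text{for all } i\in R(x^T),\ j\in S(x^T). \tag{4}$$

Suppose that (4) fails for $i,j$. Among the components of $g^T$ lying in $[g_i^T,g_j^T]$, two consecutive values then differ by more than $2\rho$. Let $\lambda$ be their midpoint, and put $y_h=1$ if $g_h^T<\lambda$ and $y_h=-1$ otherwise. For every $t$, we have $g_h^t<\lambda$ if $y_h=1$ and $g_h^t>\lambda$ if $y_h=-1$.

Starting from $p_T=i$ and $m_T=j$, we construct backwards two walks of colors $1$ and $-1$, with $p_t\in R(x^t)$ and $m_t\in S(x^t)$. If $p_t\notin W^t$, we take $p_{t-1}=p_t$.

If $p_t\in W^t$, every $h\in W^t$ of color $-1$ has $x_h^t=l_h$. Otherwise $e_{p_t}-e_h$ would be a feasible descent direction for the subproblem. In particular, $m_t\notin W^t$. By the equality constraint, the sum of the variables of color $1$ in $W^t$ did not decrease at iteration $t$. At $x^t$ this sum is smaller than the sum of their upper bounds, so the same holds at $x^{t-1}$. We can therefore choose $p_{t-1}\in W^t\cap R(x^{t-1})$ of color $1$.

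The choice of $m_{t-1}$ is symmetric. We obtain an evasion, and this contradiction proves (4).

Proposition 1(i) and (4) give $\delta(x^T)\le2n(n-1)\rho$. Since $\Delta\le2n$, we also have $\Delta\le\sqrt{2n\Delta}\le2n\rho$. Thus $\delta(x^0)=\delta(x^T)+\Delta\le2n^2\rho$, which is the assertion. □

Conversely, every evasion can be turned into a hard instance. The objective will be strongly convex, so the result does not depend on how ties are broken.

**Proposition 3** *Suppose that $W^1,\dots,W^T$ admits an evasion with coloring $y$. Then there are a normalized problem, with strongly convex $f$ and*
$$\mathcal F=\{x:\ y'x=0,\ 0\le x\le e\},$$
*and a point $x^0\in\mathcal F$, such that PDA with $\tau=0$ satisfies $\delta(x^0)\le5/2$ and $\delta(x^T)\ge9/8$.*

*Proof* We first define the iterates, and then a function that generates them.

*The iterates.* Start from $x^0=e_{p_0}+e_{m_0}$. By the *mass* of a set of indices we mean the sum of the corresponding variables. Given positive weights $\omega_i$, an *$\omega$-step* on $W$ is defined as follows. Put $\nu=y_W'x_W$ and $W_\nu=\{i\in W:\ y_i\nu>0\}$. Distribute the mass $|\nu|$ over $W_\nu$ in proportion to the weights, and set the other variables in $W$ to zero.

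Such a step preserves $x\ge0$ and $y'x=0$. It reduces $e'x$ by twice the smaller of the masses of the two colors in $W$. We call the step a *cancellation* if this reduction is positive. The total mass of each color never exceeds $1$, so all the points obtained are feasible.

We divide the iterations into consecutive stages, each with its own weights. Let a stage begin at iteration $t_0$, with $x^{t_0-1}$ already defined. Let it end at the largest $t_1\le T$ such that none of the steps $t_0+1,\dots,t_1$ is a cancellation.

The value of $t_1$ does not depend on the weights of the stage. Indeed, the support of $x^{t_0}$ does not depend on them. The current support determines whether the next step is a cancellation and, if it is not, determines the next support.

We may therefore choose the weights after $t_1$. Let $\lambda(i)$ be the last $t\in[t_0,t_1]$ with $i\in\{p_t,m_t\}$, or $0$ if there is none, and put
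$$\omega_i=\gamma^{\lambda(i)},\qquad\gamma=4nT^2.$$
This defines $x^1,\dots,x^T$. The value $e'x^t$ is constant within a stage and decreases strictly from one stage to the next.

*The loss of mass.* Put $G_0=\{p_0,m_0\}$. For $t\ge1$ put $G_t=\{i:\lambda(i)\ge t\}$, where $\lambda$ refers to the stage containing $t$. We always have $p_t,m_t\in G_t$, and $G_t=\{p_t,m_t\}$ at the end of a stage.

An index in $G_{t-1}\setminus G_t$ is a position that one of the walks leaves at iteration $t$. Consequently:

(a) $G_{t-1}\setminus W^t\subseteq G_t$;

(b) if $W^t\cap G_{t-1}$ contains an index of some color, then so does $W^t\cap G_t$.

Let $\beta_t$ be the mass of $x^t$ outside $G_t$, and consider step $t$. If $W^t_\nu$ meets $G_t$, every index of $W^t\setminus G_t$ receives at most $1/\gamma$. If it does not, then by (b) all the mass distributed over $W_\nu^t$ was already outside $G_{t-1}$. Together with (a), this gives $\beta_t\le\beta_{t-1}+n/\gamma$. Since $\beta_0=0$, we have $\beta_t\le nT/\gamma$.

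A cancellation at iteration $t$ begins a stage, so $G_{t-1}=\{p_{t-1},m_{t-1}\}$. By (3), one of these two indices lies outside $W^t$. The cancellation thus reduces $e'x$ by at most $2\beta_{t-1}$, and

$$e'x^T\ge2-2nT^2/\gamma=3/2. \tag{5}$$

*The function.* The stages have distinct values $\sigma$ of $e'x$. We can therefore choose polynomials $\vartheta_i$, positive on $\mathbb R$, such that $\vartheta_i(\sigma)=1/\omega_i$ in every stage. For instance, take a small positive constant plus the square of an interpolating polynomial. Put
$$\psi_0(x)=\sum_{i=1}^n\vartheta_i(e'x)\,x_i^2,\qquad \psi_1(x)=\psi_0(x)+\Lambda(e'x)^2 .$$
If $d\ne0$ and $e'd=0$, then $d'\nabla^2\psi_0(x)d=2\sum_i\vartheta_i(e'x)d_i^2>0$.

For large $\Lambda$, the Hessian of $\psi_1$ is positive definite on the ball $\|x\|\le2\sqrt n$. This is the usual Finsler–Debreu argument. Otherwise, letting $\Lambda\to\infty$ and using compactness, we would find $x$ and a unit vector $d$ with $e'd=0$ and $d'\nabla^2\psi_0(x)d\le0$.

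Let $\chi$ be smooth, compactly supported and equal to $1$ on that ball, and put
$$\psi(x)=\chi(x)\psi_1(x)+\Lambda_1\max\{0,\|x\|-\sqrt n\}^2 .$$
The first term has bounded Hessian. The second is convex with Lipschitz gradient, vanishes on $[0,1]^n$, and has Hessian at least $\Lambda_1I$ where $\|x\|\ge2\sqrt n$. For large $\Lambda_1$, the function $\psi$ is therefore strongly convex with Lipschitz gradient, and it equals $\psi_1$ on $[0,1]^n$.

Define $f(x)=e'x+\kappa\psi(x)$. Take $\kappa>0$ so small that $\nabla f$ is $1$-Lipschitz and all its components lie in $[3/4,5/4]$ on $[0,1]^n$. The problem is then normalized, its solution is $0$, and

$$\tfrac34\,e'x\le\delta(x)\le\tfrac54\,e'x\quad\text{on }\mathcal F. \tag{6}$$

It remains to check that $x^t$ solves the subproblem at $x^{t-1}$. The solution cannot have positive components of both colors in $W^t$, since reducing two such components equally would reduce $f$. Hence it places the mass $|\nu|$ on $W^t_\nu$ and vanishes on the rest of $W^t$. All points of this form have $e'x=e'x^t$. On them, $f$ equals a constant plus $\kappa\sum_{i\in W^t_\nu}x_i^2/\omega_i$, which is minimized by the $\omega$-step. The assertion follows from $e'x^0=2$, (5) and (6). □

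## 4 The length of intercepting sequences

Intercepting sequences can be obtained by enumerating colorings.

**Proposition 4** *For $1\le s\le n-2$ there is an intercepting sequence of length at most $(s^2+2)4^s$ whose sets have at most $n-s$ elements.*

*Proof* Neither walk of an evasion can move when the working set is a pair of opposite colors. If $s>n/2$, list for each coloring, one coloring after another, all pairs of opposite colors. The walks of an evasion would stay fixed during the list for their own coloring, and this list contains their pair. The length is at most $2^nn^2/4\le s^24^s$.

If $s\le n/2$, take disjoint sets $A,B$ of size $s$. For each coloring of $A\cup B$, list first $\overline A$, then all pairs of opposite colors with one index in $A$ and one in $B$, and then $\overline B$. Consider an evasion during the list for its coloring. One walk is in $A$ after the first iteration, one is in $B$ before the last, and neither moves in between. Their pair is therefore selected, which is impossible. □

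The rest of this section proves a lower bound. Fix $W^1,\dots,W^T$ with $|W^t|\le n-s$, and put

$$J=\Big\lfloor\frac{\sqrt s}{41\ln n}\Big\rfloor,\qquad r=\lceil100J\ln^2n\rceil,\qquad L=\lfloor7\ln n\rfloor. \tag{7}$$

We assume $J\ge1$. Then $n\ge s\ge41^2$ and

$$16rJ\le1616J^2\ln^2n<s. \tag{8}$$

We shall color the indices at random in $J$ batches. Each batch is used to join consecutive time intervals that can be crossed using the earlier batches. We begin with the bookkeeping needed for this.

**Records and moves** Put $W^0=\{2,\dots,n\}$. A *record* consists of

- a *start* $t_0$ and a *horizon* $t$, with $-1\le t_0\le t\le T$;
- values $\mu(k)\in\{-1,0,1\}$ for $t_0<k\le t$;
- two *occupied* indices $i_1$ and $i_{-1}$.

Iteration $k$ is *marked* if $\mu(k)\ne0$. Informally, it is then reserved for the walk of color $\mu(k)$. An index $h$ is *seen* if $h\in W^k$ for some marked $k$. In that case $k_h$ denotes the last such $k$, and $\mu(k_h)$ is the *sign* of $h$. For an unseen index we put $k_h=t_0$.

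A *move* is specified by an index $h$, a value $\varepsilon=\pm1$ and a time $t'\in[t,T]$ such that no $W^k$ with $t<k\le t'$ contains both $h$ and $i_{-\varepsilon}$. It sets

$$\begin{aligned}\mu(k)&=\varepsilon&&\text{if }k_h<k\le t'\text{ and }h\in W^k,\\ \mu(k)&=-\varepsilon&&\text{if }t<k\le t'\text{ and }i_{-\varepsilon}\in W^k,\end{aligned}$$

and $\mu(k)=0$ for the other $k\in(t,t']$. It then replaces $i_\varepsilon$ by $h$ and the horizon by $t'$. No nonzero mark is overwritten, so seen indices remain seen. The move is *full* if $t'$ is as large as possible.

Given a partial coloring, a move is *legal* if $h$ is seen and both its sign and its color equal $\varepsilon$. A record *reaches* $c$ if some sequence of legal moves, possibly empty, brings its horizon to $c$. Since a move can be stopped early, it then also reaches every time between its horizon and $c$.

The *initial record* has $t_0=-1$, $t=0$, $\mu(0)=1$, $i_1=2$ and $i_{-1}=1$.

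**Lemma 2** *If the initial record reaches $T$ for a coloring with $y_1=-1$ and $y_2=1$, then there is an evasion.*

*Proof* Call $h_0,\dots,h_k$ an *$\varepsilon$-walk* if it is a walk of color $\varepsilon$ and $\mu(v)=\varepsilon$ whenever $1\le v\le k$ and $h_v\in W^v$. Later moves do not destroy this property. We show that legal moves preserve the following statements, which hold initially:

(a) for each marked $k$, some $\mu(k)$-walk of length $k$ ends in $W^k$;

(b) for each $\varepsilon$, some $\varepsilon$-walk of length $t$ ends at $i_\varepsilon$.

Consider a legal move $(h,\varepsilon,t')$. Take the walk given by (a) for $k_h$ and replace its last term by $h$. By (3) it is still an $\varepsilon$-walk. Prolong it by staying at $h$ until time $t'$. Prolong the $(-\varepsilon)$-walk in (b) by staying at $i_{-\varepsilon}$ until time $t'$. These two walks give (b) for the new record, and their initial segments give (a) for the new marks.

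At horizon $T$, the two walks in (b) form an evasion, because no iteration has both marks. □

For $t_0\le c\le t$, the *tail* of a record from $c$ is obtained by moving its start to $c$ and forgetting the marks up to $c$. Two facts follow directly from the definitions. Applying the same move to a record and to its tail gives again a record and its tail. A move that is legal for the tail is also legal for the record.

A record is *short* if it is obtained by at most $L$ full moves, legal or not, from a record whose horizon equals its start. The number of short records with a given start is at most

$$Q=n^2(2n+1)^L .$$

The family of short records does not depend on any coloring.

**Renewal of a record** The following procedure extends a record so that almost all of a given set of seen indices is seen in a short tail.

Its data are a record with horizon $c<T$, a set $U$ of seen indices, and values $z_h\in\{-1,0,1\}$ for $h\in U$. A nonzero $z_h$ is regarded as the color of $h$. At any moment, $Z$ denotes the set of indices of $U$ that are unseen in the tail from $c$. Initially $Z=U$.

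To *play from* $X\subseteq U$ means to take the smallest $h\in X$ whose current sign equals $z_h$, and to make the full move with $h$ and $\varepsilon=z_h$. If there is no such $h$, the procedure *misses* and stops. All ties below are broken by a fixed rule independent of $z$.

> **Procedure Renew**
>
> **While** $|Z|>4r$ and the horizon is smaller than $T$
> 1. Let $\varepsilon$ be a sign shared by at least half of $Z$, and let $Z_\varepsilon$ be the indices of $Z$ with this sign. For $h\in Z_\varepsilon$, let $\theta(h)$ be the first iteration after the horizon whose working set contains $h$ and $i_{-\varepsilon}$, or $T+1$ if there is none. Play from the $r$ indices of $Z_\varepsilon$ with the largest values of $\theta$.
> 2. Let $t$ be the new horizon. If $t=T$ or $|U\setminus W^{t+1}|<r$, stop. Otherwise play from the $r$ smallest indices of $U\setminus W^{t+1}$.
>
> **end while**

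**Lemma 3** *Procedure Renew has the following properties.*

(i) *It attempts at most $L$ plays, so the final tail from $c$ is short.*

(ii) *Suppose that $|U\setminus W^t|>4r$ for $1\le t\le T$ and that there is no miss. Then the final horizon exceeds $c$, and either it equals $T$ or $|Z|\le4r$.*

(iii) *Suppose that the $z_h$ are independent and take each of the values $\pm1$ with probability at least $1/(4J)$. Then the probability of a miss is at most $1/(20Q)$.*

*Proof* Consider a pass in which both moves are made, and let $h$ be the index played in Step 1. The horizon becomes $t=\theta(h)-1$. For every $h'\in Z_\varepsilon$ with $\theta(h')<\theta(h)$, this move marks iteration $\theta(h')$, so $h'$ leaves $Z$.

Both occupied indices now belong to $W^{t+1}$. Step 2 replaces one of them by an index outside $W^{t+1}$. Its full move therefore reaches at least $t+1$ and marks that iteration. Hence the indices $h'\in Z_\varepsilon$ with $\theta(h')=\theta(h)$ also leave $Z$.

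At most $r$ indices of $Z_\varepsilon$ have a larger value of $\theta$. The new size of $Z$ is thus at most $|Z|/2+r\le3|Z|/4$. A $v$-th pass can begin only if $(3/4)^{v-1}n>4$, which implies $v<3.5\ln n$. This proves (i).

Under the assumptions of (ii), at least one pass begins, and Step 2 never lacks indices. Each pass either reaches $T$ in Step 1 or increases the horizon in Step 2. This proves (ii).

The set used in a play, and the signs of its $r$ indices, are determined by the list of indices played before. There are at most $(n+1)^L$ such lists. For a fixed set with fixed signs, the probability that no $z_h$ equals the sign of $h$ is at most
$$\exp(-r/(4J))\le\exp(-25\ln^2n).$$
Since $(2n+1)(n+1)\le n^3$, we have
$$\ln\big(20Q(n+1)^L\big)\le3+2\ln n+21\ln^2n\le25\ln^2n .$$
The union bound gives (iii). □

We can now prove the main combinatorial result.

**Proposition 5** *Let $|W^t|\le n-s$ for all $t$, and let $J\ge1$ be given by (7). If $T\le(3/2)^J$, then $W^1,\dots,W^T$ admits an evasion.*

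*Proof* Label the indices $3,\dots,n$ independently. Each label $(j,\varepsilon)$, with $1\le j\le J$ and $\varepsilon=\pm1$, has probability $1/(4J)$. An index with this label has *level* $j$ and color $\varepsilon$. With the remaining probability $1/2$ the index is *spare*.

*Checkpoints.* We construct sets
$$\{0,\dots,T\}=C_0\supseteq C_1\supseteq\dots\supseteq C_J\ni T,$$
where $C_j$ depends only on the labels of levels at most $j$. Put $N_j=|C_j|-1$. Let $\mathcal H_j$ consist of the initial record and all short records with start in $C_j\setminus\{T\}$. The *$j$-target* of a record is the least element of $C_j$ that is not smaller than its horizon.

Suppose that $C_{j-1}=\{c_1<\dots<c_{N+1}=T\}$ is given. Consider each record in $\mathcal H_{j-1}$ whose $(j-1)$-target $c$ is smaller than $T$, and which reaches $c$ using only levels below $j$. Fix one such extension to $c$, by a rule depending only on the labels of those levels. Apply Renew to the extension, with the following data:

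- $U$ is the set of seen indices in $\{3,\dots,n\}$ that have no label of level below $j$;
- $z_h=\varepsilon$ if $h$ has label $(j,\varepsilon)$, and $z_h=0$ otherwise.

Call $c$ *bad* if one of the runs with target $c$ misses. We obtain $C_j$ by deleting every $c_v$, with $v\le N$ odd, that is not bad.

Condition on the labels of levels below $j$. This fixes the extensions and the sets $U$, and the $z_h$ then satisfy the assumption of Lemma 3(iii). If $N\ge1$, there are at most $1+NQ\le2NQ$ runs, so the expected number of bad checkpoints is at most $N/10$. The conditional expectation of $N_j$ is therefore at most $N/2+N/10$. This bound also holds if $N=0$. It follows that
$$\mathbb E N_J\le(3/5)^JT\le9/10 .$$
Thus $C_J=\{T\}$ with probability at least $1/10$.

Each $W^t$ omits at least $s-2$ of the indices $3,\dots,n$. By Hoeffding's inequality, fewer than $s/4$ of these are spare with probability at most
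$$\exp\big(-2(s/4-1)^2/(s-2)\big)\le\exp(-s/9).$$
Moreover, $T\exp(-s/9)\le\exp(J-s/9)<1/10$. We can therefore fix the labels so that $C_J=\{T\}$ and

$$\text{each of }W^1,\dots,W^T\text{ omits at least }s/4\text{ spare indices.} \tag{9}$$

*Crossing the intervals.* We prove the following claim by induction on $j=0,\dots,J$.

> Every record in $\mathcal H_j$ with at most $4r(J-j)$ unseen spare indices reaches its $j$-target using only levels at most $j$.

For $j=0$ the target is the horizon, and there is nothing to prove. Let $j\ge1$, and let $\mathcal R$ be a record as in the claim. Since $\mathcal H_j\subseteq\mathcal H_{j-1}$, it reaches its $(j-1)$-target $c$ using levels below $j$. If $c\in C_j$, we are done.

Otherwise $c=c_v$ is not bad, and the $j$-target of $\mathcal R$ is $c_{v+1}$. The run of Renew associated with $\mathcal R$ does not miss, and its moves are legal and use level $j$. Its set $U$ contains every spare index seen in $\mathcal R$. By (8) and (9),
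$$|U\setminus W^t|\ge s/4-4r(J-1)>4r\qquad(1\le t\le T),$$
so Lemma 3(ii) applies. If the run ends at horizon $T$, then $\mathcal R$ reaches $c_{v+1}$.

If it does not, consider the final tail from $c$. It is short and starts in $C_{j-1}\setminus\{T\}$, so it belongs to $\mathcal H_{j-1}$. It has at most $4r(J-j)+4r$ unseen spare indices. By the induction hypothesis it reaches its own $(j-1)$-target. This target is at least $c_{v+1}$, because the horizon exceeds $c$. The same moves are legal for the whole record, so $\mathcal R$ again reaches $c_{v+1}$. The claim is proved.

The initial record sees every spare index, and its $J$-target is $T$. Hence it reaches $T$. Put $y_1=-1$ and $y_2=1$, color the spare indices arbitrarily, and apply Lemma 2. □

## 5 The complexity of prefixed working sets

For a given sequence $\{W^k\}$, let $E(k)$ be the supremum of $\delta(x^k)$ over all runs of PDA with $\tau=0$, on all normalized problems in $n$ variables and from all feasible starting points. The sequence $E(k)$ is nonincreasing.

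**Theorem 1** *Let $s\ge(41\ln n)^2$, and let $\{W^k\}$ be any prefixed sequence with $|W^k|\le n-s$ for all $k$. Put*
$$T^*=(3/2)^{\lfloor\sqrt s/(41\ln n)\rfloor}.$$
*There are a normalized problem with strongly convex objective and a feasible starting point such that PDA with $\tau=0$ satisfies*
$$\delta(x^0)\le5/2\qquad\text{and}\qquad\delta(x^k)\ge9/8\quad\text{for all }k\le T^*.$$

*Proof* By Proposition 5, the first $\lfloor T^*\rfloor$ working sets admit an evasion. Apply Proposition 3, and recall that $\delta(x^k)$ is nonincreasing. □

On the same problem, the greedy rule of Proposition 1(ii) reaches $\delta\le1$ within $4n^2$ iterations, using only two variables at a time.

For periodic sequences we obtain a complete characterization.

**Theorem 2** *Let $\{W^k\}$ have period $M$.*

(i) *If $W^1,\dots,W^{n^2M}$ is intercepting, then $E(jn^2M)\le8n^6M/j$ for all $j\ge1$.*

(ii) *Otherwise $E(k)\ge9/8$ for all $k$.*

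*Under the assumptions of Theorem 1, case (ii) occurs whenever $M\le T^*/n^2$. For each $1\le s\le n-2$, case (i) occurs for some sequence with $|W^k|\le n-s$ and $M\le(s^2+2)4^s$.*

*Proof* In case (i), apply Proposition 2 to consecutive blocks of $n^2M$ iterations, and use Lemma 1.

In case (ii), take an evasion of length $n^2M$. The pair $(p_t,m_t)$ has the same value at two of the $n^2+1$ times $0,M,\dots,n^2M$. Repeating the part between these times gives evasions of arbitrarily long initial segments of $\{W^k\}$. Proposition 3 then gives the assertion.

The last two statements follow from Propositions 5 and 4, since any sequence that begins with an intercepting sequence is intercepting. □

**Remark 1** There is no conflict with asymptotic convergence on each fixed strictly convex problem, which is noted in [11, Remark 1]. In Theorem 2(ii) the hard problem depends on $k$, and its modulus of strong convexity is not bounded away from zero. Also, skipping a working set on which the current point is already optimal does not change the iterates on our instances. The lower bounds therefore apply to the number of sets scanned by such an implementation.

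**Proximal point modification** When $\tau>0$, moving the room from one variable to another forces a decrease of $f$. The interception condition can then be replaced by the covering of all pairs required in [11].

**Proposition 6** *Suppose that every pair of indices is contained in one of any $M$ consecutive working sets. On every normalized problem, PDA with $\tau>0$ satisfies*
$$\delta(x^{jM})\le\frac{16(1+\tau)^2n^2M}{\tau j}\qquad(j\ge1).$$

*Proof* Put $\Delta=f(x^0)-f(x^M)$ and $\rho=\sum_{t=1}^M\|x^t-x^{t-1}\|$. Iteration $t$ reduces $f$ by at least $\tau\|x^t-x^{t-1}\|^2$, so $\rho\le\sqrt{M\Delta/\tau}$.

Assume $\delta(x^0)>0$, put $g=\nabla f(x^0)$, and take $i,j,\phi$ from Proposition 1(i). If $\phi\le\rho$, then $\delta(x^0)/n\le4\rho$, because $g_j-g_i\le4$.

If $\phi>\rho$, the direction $e_i-e_j$ is feasible at all of $x^0,\dots,x^M$. At an iteration $t\le M$ with $i,j\in W^t$, the optimality condition for (2) gives
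$$\big(\nabla f(x^t)+2\tau(x^t-x^{t-1})\big)'(e_i-e_j)\ge0 .$$
Hence $\delta(x^0)/n\le g_j-g_i\le\sqrt2(1+2\tau)\rho$.

In both cases $\delta(x^0)\le4(1+\tau)n\sqrt{M\Delta/\tau}$. The same argument applies to every block of $M$ iterations, and Lemma 1 completes the proof. □

For example, with $\tau=1$, any cyclic order of the $n(n-1)/2$ pairs reaches accuracy $\epsilon\le1$ in $O(n^6/\epsilon)$ iterations.

## 6 Conclusion

For smooth convex problems with one equality constraint and bounds, the interception condition determines exactly which periodic sequences of working sets give the exact method a uniform rate. When the number of fixed variables grows faster than $\ln^4n$, no prefixed sequence gives that method a polynomial iteration bound. A fixed proximal term gives such a bound already for pairs in any cyclic order.

The lower bound is asymptotic, and we have not optimized its constants. Two questions remain open. The least length of an intercepting sequence of pairs lies between $2^{\Omega(\sqrt n/\ln n)}$ and $2^{O(n)}$, and we do not know the correct exponent. We also do not know whether Theorem 1 holds, for all prefixed sequences, within the subclass of convex quadratic objectives.

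## Appendix

*Proof of Lemma 1* The sequence is nonincreasing. As long as $\delta_{j+1}>0$,
$$\frac1{\delta_{j+1}}-\frac1{\delta_j}=\frac{\delta_j-\delta_{j+1}}{\delta_j\delta_{j+1}}\ge\frac1B .$$
Summing these inequalities gives the result. □

*Proof of Proposition 1* Let $x^*$ be a solution and $d=x^*-x$. By convexity, $\delta(x)\le-g'd\le2n$.

Since $e'd=0$, a nonzero $d$ has components $d_i>0>d_j$. Subtracting $\phi(e_i-e_j)$, with $\phi=\min\{d_i,-d_j\}$, makes one component zero and reverses no sign. Repeating this writes $d$ as a sum of at most $n$ terms $\phi(e_i-e_j)$, each with
$$0<\phi\le\min\{u_i-x_i,\ x_j-l_j\}\le1 .$$
One of these terms contributes at least $\delta(x)/n$ to $-g'd$. This proves (i).

For $\alpha\in[0,1]$, the step $\alpha\phi(e_i-e_j)$ is feasible and reduces $f$ by at least $\alpha\delta(x)/n-\alpha^2$. Taking $\alpha=\delta(x)/(2n)$ shows that the best pair reduces $f$ by at least $\delta(x)^2/(4n^2)$. A uniformly random pair equals this pair with probability at least $2/n^2$, so its expected decrease is at least $\delta(x)^2/(2n^4)$. Part (ii) follows from Lemma 1, together with Jensen's inequality in the random case. □
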